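# Which Losses Make Distributionally Robust Supervised Learning Give Robust Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust supervised learning (DRSL) over groups is a standard defense against shifts in group proportions. It is trained with a surrogate loss and judged by its worst-case error rate. Hu et al. (2018) proposed it after proving that DRSL with $f$-divergences and no groups returns the same classifier as ordinary training. We determine when the grouped version achieves its goal.

For every non-trivial uncertainty set, a convex surrogate can be decoded consistently if and only if its Bayes risk is an increasing affine function of the Bayes error. For calibrated decoders, the condition remains necessary when only class priors shift. It excludes the logistic, exponential, squared and cross-entropy losses. For every convex surrogate we also find the exact worst-case bound on the worst-group error.

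With cross-entropy, robust training has a strictly worse approximation ratio than ordinary training on every $f$-divergence ball. With ten classes and two groups, it can raise the worst-group error from below 14% to above 99%. Other ways of choosing group weights do not repair this. If the cross-entropy losses are known up to any fixed relative error, no rule based on them has a better ratio than a reweighting that ignores them.

## 1. Introduction

A classifier is often deployed on a population whose subgroups occur in different proportions than in the training data. DRSL prepares for this by minimizing the largest risk over a set of test distributions.

Hu et al. (2018) showed that if this set is an $f$-divergence ball, the resulting classifier is simply optimal for the training distribution. They named two causes: the freedom of the adversary, and the losses used in classification. They addressed the first by letting the adversary change only the prior over given groups. This *structural* DRSL is now widely used under the name group DRO (Sagawa et al., 2020).

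The second cause remains. The adversary ranks groups by their surrogate loss, whereas the user cares about their error rates. For ordinary training, calibration theory justifies this substitution (Bartlett et al., 2006; Tewari & Bartlett, 2007). We give the corresponding theory for structural DRSL.

First, we characterize the surrogates that are consistent and find exactly how much the others can lose (Theorems 1–3). Second, we show that with cross-entropy, the approximation ratio of structural DRSL is that of the *worst* reweighting in its uncertainty set (Theorem 4). Third, we prove lower bounds for all methods that steer by group surrogate losses (Theorem 5). Section 5 describes what does work. All proofs are in the appendices.

**Related work:** The closest results are those of Nguyen et al. (2009) and Duchi et al. (2018). They show that affinely related Bayes risks, with an additional linear term allowed, characterize consistency when a quantizer and a classifier are learned together. Our condition is the analogue for an adversary who reweights groups. Equality of Bayes risks also characterizes embeddings (Finocchiaro et al., 2024), and Gopalan et al. (2026) obtain rounding rules by comparing Bayes risks, as we do in Lemma 2(a). The convex hull in Definition 1 follows the joint-range method of Feder & Merhav (1994) and Harremoës & Vajda (2011).

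That a minimax predictor is optimal for a least favorable mixture is well known (Grünwald & Dawid, 2004; Słowik & Bottou, 2022). So is the tendency of noisy groups to attract the adversary. It led Oren et al. (2019) and Agarwal & Zhang (2022) to subtract group baselines, a correction that Theorem 5 covers. Calibration has also been studied for perturbed inputs (Bao et al., 2020; Frank & Niles-Weed, 2023) and for fairness-aware classification (Song et al., 2026).

## 2. Review of Structural DRSL

In this section, we fix the setting and recall how structural DRSL reduces to reweighted training.

**Classification setting:** There are $K\ge2$ labels, and $\Delta_K$ is the simplex of label distributions. A *classifier* is a measurable map $h:\mathcal X\to\Delta_K$, and its error on $(x,y)$ is $1-h_y(x)$.

A *surrogate* $\ell(t,y)\in[0,\infty)$ is continuous and convex in $t$, which ranges over a convex subset $T$ of a Euclidean space. A *predictor* $g:\mathcal X\to T$ is turned into a classifier by a *decoder* $\psi:T\to\Delta_K$. The Bayes risk and Bayes error of $\mu\in\Delta_K$ are

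$$H(\mu)=\inf_{t\in T}\sum_y\mu_y\ell(t,y),\qquad H_0(\mu)=1-\max_y\mu_y .$$

The function $H$ is concave and continuous on $\Delta_K$ (Rockafellar, 1970, Theorem 10.2). We assume that it is not constant.

The pair $(\ell,\psi)$ is *calibrated* if, for every single distribution, convergence of the surrogate risk to its infimum implies convergence of the error to the Bayes error. The logistic, exponential, squared and cross-entropy losses are calibrated with the sign or argmax decoder (Zhang, 2004; Bartlett et al., 2006).

**Structural adversarial risk:** An *instance* consists of group distributions $P_1,\dots,P_S$ on $\mathcal X\times\{1,\dots,K\}$. It is *finite* if $\mathcal X$ is finite. For a prior $w\in\Delta_S$, write $P_w=\sum_sw_sP_s$.

The training prior $p$ has full support. The uncertainty set $W\subseteq\Delta_S$ is compact and convex, contains $p$, and is not a single point. Hu et al. use $W=\{w:\sum_sp_sf(w_s/p_s)\le\delta\}$ with $\delta>0$, which contains $p$ in its interior. The choice $W=\Delta_S$ gives the worst-group risk. We write

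$$d(W)=\max_{w,w'\in W}\ \max_{A\subseteq\{1,\dots,S\}}\big(w(A)-w'(A)\big)$$

for the diameter of $W$ in total variation. Define

$$\mathcal R(h)=\max_{w\in W}\mathbb E_{P_w}[1-h_y(x)],\qquad \mathcal R_\ell(g)=\max_{w\in W}\mathbb E_{P_w}[\ell(g(x),y)],$$

and let $\mathcal R^*$ and $\mathcal R^*_\ell$ be their infima over all measurable functions.

Structural adversarial risk minimization (*structural ARM*) minimizes $\mathcal R_\ell$. Ordinary risk minimization (*RM*) minimizes the surrogate risk under $P_p$. A sequence $g_n$ is *minimizing* if $\mathcal R_\ell(g_n)\to\mathcal R_\ell^*$. The pair $(\ell,\psi)$ is *consistent for $W$* if $\mathcal R(\psi\circ g_n)\to\mathcal R^*$ for every instance and every minimizing sequence.

**Reduction to reweighting:** Let $\Phi(w)=\inf_g\mathbb E_{P_w}[\ell(g(x),y)]$.

**Lemma 1.** *We have $\mathcal R_\ell^*=\max_{w\in W}\Phi(w)$. If $w^*$ is any maximizer and $(\ell,\psi)$ is calibrated, then along every minimizing sequence the error of $\psi\circ g_n$ under $P_{w^*}$ tends to the Bayes error of $P_{w^*}$.*

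See Appendix A for the proof of this standard fact. The question is whether the surrogate selects the right prior $w^*$.

## 3. Analysis of Surrogate Losses in Structural DRSL

The answer depends on one planar convex set.

**Definition 1 (Defect).** Let $\mathcal J$ be the convex hull of $\{(H_0(\mu),H(\mu)):\mu\in\Delta_K\}$. The *defect* of $\ell$ is the horizontal width of $\mathcal J$:

$$D(\ell)=\max\{r-r':(r,v)\in\mathcal J,\ (r',v)\in\mathcal J\}.$$

Thus $D(\ell)$ is the largest difference in Bayes error between two problems that the surrogate finds equally hard. It vanishes exactly when $\mathcal J$ is a segment. By concavity, this means $H=aH_0+b$ with $a>0$.

**Theorem 1.**

*(a) There are a decoder $\psi$ and a constant $a\ge0$, depending only on $\ell$, such that for every instance, every $W$ and every $g$,*

$$\mathcal R(\psi\circ g)-\mathcal R^*\le a\big(\mathcal R_\ell(g)-\mathcal R_\ell^*\big)+D(\ell).$$

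*The same holds with $\{P_w:w\in W\}$ replaced by any set of test distributions.*

*(b) For every $W$, there are a finite instance and a minimizing sequence such that, for every $n$ and every decoder $\psi$,*

$$\mathcal R(\psi\circ g_n)-\mathcal R^*\ge\tfrac13\,D(\ell)\,d(W).$$

*In this instance, one classifier is Bayes optimal for all $w\in W$, and RM with any calibrated pair attains $\mathcal R^*$.*

*Consequently, $\ell$ has a decoder that is consistent for $W$ if and only if $H=aH_0+b$ for some $a>0$ and $b\in\mathbb R$.*

See Appendix B for the proof. The criterion does not involve $W$. A loss that works for one ball, however small, works for every uncertainty set.

The decoder in (b) may be chosen with full knowledge of the instance, so threshold tuning and recalibration do not help. The predictor merges inputs that have the same posterior under $w^*$ but need different labels.

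**The exact bound:** Define

$$U(r)=\max\{v:(r',v)\in\mathcal J,\ r'\le r\},\qquad V(v)=\max\{r:(r,v')\in\mathcal J,\ v'\le v\}.$$

**Theorem 2.** *For every instance, every $W$ and every $g$ with $\mathcal R_\ell(g)-\mathcal R^*_\ell\le e$,*

$$\inf_\psi\mathcal R(\psi\circ g)\le V\big(U(\mathcal R^*)+e\big).$$

*Conversely, let $W=\Delta_S$, $r,e\ge0$ and $\varepsilon\in(0,1)$. There is a finite instance with $\mathcal R^*\le r+\varepsilon$, and there are predictors with $\limsup_n\mathcal R_\ell(g_n)\le\mathcal R_\ell^*+e$, such that*

$$\mathcal R(\psi\circ g_n)\ge V\big(U(r)+e\big)\quad\text{for all $n$ and $\psi$.}$$

*In particular, for the worst-group risk, the worst-case excess error of structural ARM under the best decoder is exactly $D(\ell)$.*

See Appendix C for the proof and for the following values, where $0\le r\le1-1/K$ and $\mathrm{Ent}(r)=-r\log r-(1-r)\log(1-r)$.

| Surrogate | $V(U(r))$ | $D(\ell)$ |
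|---|---|---|
| Hinge, $K=2$ | $r$ | $0$ |
| Squared, any $K$ | $2r-\frac{K}{K-1}r^2$ | $\frac{K-1}{4K}$ |
| Logistic, $K=2$ | $\mathrm{Ent}(r)/(2\log2)$ | $\frac12\log_2\frac54\approx0.16$ |
| Exponential, $K=2$ | $\sqrt{r(1-r)}$ | $\frac{\sqrt2-1}{2}\approx0.21$ |
| Cross-entropy, $K\to\infty$ | $\to1$ for each $r>0$ | $\to1$ |

**Class prior and sub-category prior change:** In the experiments of Hu et al., each group consists of examples with a single label. This restriction excludes the instances of Theorem 1(b), so one might hope that it admits more losses. It does not.

**Theorem 3.** *Assign a label to each group, using every label at least once. Consider only instances in which each $P_s$ is supported on its assigned label. Let $W$ have non-empty interior in $\Delta_S$. Then $\ell$ has a calibrated decoder that is consistent for $W$ on these instances if and only if $D(\ell)=0$.*

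See Appendix D for the proof. Here the decoder is fixed in advance.

**Remark 1 (An exact collapse).** Consider binary class prior change with the exponential loss, and any model closed under adding a constant. Let $\alpha$ be the admissible prior of class 1 that is nearest to $1/2$. Suppose that $g$ minimizes the $\alpha$-weighted risk and has class losses $c_1,c_2$.

Optimality of the intercept gives $\alpha c_1=(1-\alpha)c_2$. Hence $c_1-c_2$ has the sign of $1/2-\alpha$, so $\alpha$ is a worst prior for $g$, and $g$ solves structural ARM. In particular, with balanced classes the RM solution solves structural ARM for every $f$ and $\delta$.

## 4. Comparison with Ordinary Training

An inconsistent method may still improve on RM. We now compare worst-case guarantees.

The *gap* of a method is the supremum of $\limsup_n\mathcal R(h_n)-\mathcal R^*$ over all instances and all sequences of classifiers $h_n$ that it may produce. Its *ratio* is the least $c$ for which $\limsup_n\mathcal R(h_n)\le c\,\mathcal R^*$ always holds. For $u\in W$, put

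$$\rho(u)=\max_{w\in W}\max_A\big(w(A)-u(A)\big),\qquad\tau(u)=\max_{w\in W}\max_s\frac{w_s}{u_s}\in[1,\infty].$$

The Bayes error of $P_u$ is at most $\mathcal R^*$, and group errors lie in $[0,1]$. So calibrated training on $P_u$ has gap at most $\rho(u)$ and ratio at most $\tau(u)$. RM is the case $u=p$.

Let $\varepsilon_K\in(0,1/2]$ solve $\mathrm{Ent}(\varepsilon)+\varepsilon\log(K-1)=\log2$. Then $\varepsilon_3<0.23$, $\varepsilon_{10}<0.14$, and $\varepsilon_K\to0$.

**Theorem 4.** *Use cross-entropy and the argmax decoder. For every $W$:*

*(a) The gap of structural ARM lies between $(1-\varepsilon_K)\,d(W)$ and $d(W)=\max_{u\in W}\rho(u)$.*

*(b) Its ratio equals $\max_{u\in W}\tau(u)$. For $K=S=2$, this remains true when the groups are the two classes.*

*The lower bounds hold along every minimizing sequence.*

See Appendix E for the proof.

**Implication for $f$-divergence balls:** Since $p$ is interior to the ball, $\tau(p)<\max_{u\in W}\tau(u)$. Structural ARM therefore has a strictly worse ratio than RM for every $f$, $\delta$ and $p$.

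If the ball is symmetric about $p$, as small Pearson balls are, then $\rho(p)=d(W)/2$. The gap of structural ARM is then more than 1.5 times that of RM for all $K\ge3$.

For $K=10$, two equally frequent groups and $W=\Delta_2$, the proof gives a three-point instance. On it, RM has worst-group error below 14%, and structural ARM has worst-group error above 99%.

**Why does the adversary push the wrong way?** A group that is always narrowly misclassified can have cross-entropy near $\log2$. A group that is usually classified correctly, but has occasional unpredictable labels, can have a larger one. The adversary then takes weight away from the group that needs it.

**Other uses of the group losses:** One might blame the maximum and combine the group losses differently. The following class covers such attempts.

**Definition 2 (Loss-based learner).** Consider a finite instance. For each $w$ of full support, minimize the surrogate risk under $P_w$ and record the limiting vector of the $S$ group losses, or the set of such limits if there are several. This record, as a function of $w$, is the *loss profile*.

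A learner is *loss-based* if its output $h(x)$ is a function of the loss profile and of the masses $(P_s(x,y))_{s,y}$ at the same point $x$. It is a *reweighting rule* if it computes $u\in\Delta_S$ from the profile and returns the Bayes classifier of $P_u$, with a fixed rule for ties.

The profile determines $\Phi$. Reweighting rules therefore include the choice of any maximizer of $\Phi(w)-\Omega(w)$, where $\Omega$ may depend on the profile. This covers penalized adversaries, fixed group offsets, and subtraction of each group's best attainable loss. Loss-based learners also include randomized decoders and ensembles of reweighted models.

**Theorem 5.**

*(a) For every $\ell$ and $W$, every loss-based learner has gap at least $\frac16D(\ell)\,d(W)$.*

*Now use cross-entropy, fix any $\gamma>0$, and let each entry of the profile be reported with an arbitrary relative error of at most $\gamma$.*

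*(b) Every reweighting rule has ratio at least $\min_{u\in W}\tau(u)$. A rule that ignores the profile attains this value.*

*(c) If $W=\Delta_S$, this value is $S$, and every loss-based learner has ratio at least $S/2$.*

See Appendix F for the proof.

For an $f$-divergence ball around the uniform prior, $\tau$ is convex and symmetric, so it is minimized at $p$. In the sense of (b), *RM is then optimal among all reweighting rules*. For the worst-group risk, group balancing is optimal. This is a worst-case counterpart of the empirical finding that balancing competes with group DRO (Idrissi et al., 2022).

The conclusion depends on the loss. For the squared loss $\|t-e_y\|^2$, argmax errs only when the loss is at least $1/2$, and $\mathcal R_\ell^*\le2\mathcal R^*$ by Lemma 2(b). Any $g$ with $\mathcal R_\ell(g)\le(1+\gamma)\mathcal R^*_\ell$ thus has worst-case error at most $4(1+\gamma)\mathcal R^*$, whatever the number of groups.

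## 5. Consistent Structural DRSL

Our results leave two remedies: change the loss, or show the adversary something other than the loss.

**Changing the loss:** Let

$$\theta(t)=\max_{\emptyset\ne I\subseteq\{1,\dots,K\}}\frac{\sum_{j\in I}t_j-1}{|I|},\qquad\ell(t,y)=1+\theta(t)-t_y,\qquad\psi_y(t)=(t_y-\theta(t))_+ .$$

This is the adversarial 0-1 loss of Fathony et al. (2016), with the sparsemax map of Martins & Astudillo (2016) as decoder. We have $1-\psi_y(t)\le\ell(t,y)$ for all $t$, and $\ell(t,y)=1-t_y$ for $t\in\Delta_K$. Hence Theorem 1(a) holds with $a=1$ and $D(\ell)=0$.

Suppose that $\hat g$ minimizes the empirical version of $\mathcal R_\ell$ over a model $\mathcal G$, and that all empirical group losses are within $\xi$ of their means on $\mathcal G$. Then

$$\mathcal R(\psi\circ\hat g)-\mathcal R^*\le\inf_{g\in\mathcal G}\mathcal R_\ell(g)-\mathcal R_\ell^*+2\xi .$$

In general the decoder has to randomize. With one input point and two groups of opposite labels, every deterministic classifier has worst-group error 1, while $\mathcal R^*=1/2$.

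**Changing the adversary:** One can train with cross-entropy and update the weights from group error rates, as in Cotter et al. (2019) and Jung et al. (2023). Such methods are not loss-based. Theorem 5(a) shows that some information beyond the profile is necessary.

## 6. Conclusion

Structural DRSL can be decoded consistently exactly when the Bayes risk of the surrogate has the shape of the Bayes error. With cross-entropy, its worst-case ratio is worse than that of ordinary training, and rules driven by approximate group losses cannot beat a fixed reweighting. Restricting the adversary is therefore not enough, and the loss matters as well.

These are worst-case results at the population level, and they do not contradict gains observed on particular datasets. The ratio lower bounds use instances with small error rates, whereas the gap bounds are additive. The exact gap for a general pair $(\ell,W)$ remains open.

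## References

- Agarwal, A. and Zhang, T. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.
- Bao, H., Scott, C., and Sugiyama, M. Calibrated surrogate losses for adversarially robust classification. *COLT*, 2020.
- Bartlett, P., Jordan, M., and McAuliffe, J. Convexity, classification, and risk bounds. *JASA*, 2006.
- Cotter, A., Jiang, H., and Sridharan, K. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.
- Duchi, J., Khosravi, K., and Ruan, F. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- Fathony, R., Liu, A., Asif, K., and Ziebart, B. Adversarial multiclass classification: A risk minimization perspective. *NIPS*, 2016.
- Feder, M. and Merhav, N. Relations between entropy and error probability. *IEEE Trans. Inf. Theory*, 1994.
- Finocchiaro, J., Frongillo, R., and Waggoner, B. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 2024.
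- Frank, N. and Niles-Weed, J. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023.
- Gopalan, P., Prabhakaran, M., and Tankala, P. Universal hardness from masking channels. arXiv:2611.05296, 2026.
- Grünwald, P. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.
- Harremoës, P. and Vajda, I. On pairs of $f$-divergences and their joint range. *IEEE Trans. Inf. Theory*, 2011.
- Hu, W., Niu, G., Sato, I., and Sugiyama, M. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.
- Idrissi, B., Arjovsky, M., Pezeshki, M., and Lopez-Paz, D. Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*, 2022.
- Jung, S., Park, T., Chun, S., and Moon, T. Re-weighting based group fairness regularization via classwise robust optimization. *ICLR*, 2023.
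- Martins, A. and Astudillo, R. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
- Nguyen, X., Wainwright, M., and Jordan, M. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 2009.
- Nisan, N. and Ronen, A. Algorithmic mechanism design. *Games and Economic Behavior*, 2001.
- Oren, Y., Sagawa, S., Hashimoto, T., and Liang, P. Distributionally robust language modeling. *EMNLP*, 2019.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Sagawa, S., Koh, P. W., Hashimoto, T., and Liang, P. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- Słowik, A. and Bottou, L. On distributionally robust optimization and data rebalancing. *AISTATS*, 2022.
- Song, C., Yang, Y., Chang, X., Lu, X., and Liu, Y. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.
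- Tewari, A. and Bartlett, P. On the consistency of multiclass classification methods. *JMLR*, 2007.
- Zhang, T. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## A. Proof of Lemma 1 and Auxiliary Results

**Proof of Lemma 1.** Let $C\subseteq\mathbb R^S$ consist of the vectors that dominate the group loss vector of some predictor. It is convex because $\ell$ is convex.

By compactness of $\Delta_K$ and continuity of $H$, for each $\varepsilon>0$ a finite subset of $T$ contains an $\varepsilon$-optimal point for every $\mu$. Thus finitely valued predictors approach $\Phi(w)$, and $\inf_{c\in C}\langle w,c\rangle=\Phi(w)$.

The minimax theorem applies to a bilinear function on two convex sets, one of which is compact. It gives $\mathcal R_\ell^*=\max_W\Phi$. Finally,

$$\Phi(w^*)\le\mathbb E_{P_{w^*}}[\ell(g_n(x),y)]\le\mathcal R_\ell(g_n)\to\Phi(w^*),$$

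and calibration applies. ∎

**Lemma 2.** *Let $a\ge0$ and $b\in\mathbb R$.*

*(a) If $H_0\le aH+b$, then some decoder satisfies $1-\psi_y(t)\le a\ell(t,y)+b$ for all $t$ and $y$.*

*(b) If $H\le aH_0+b$, then $\mathcal R^*_\ell\le a\mathcal R^*+b$ for any set of test distributions.*

**Proof.** (a) Put $z_y=1-a\ell(t,y)-b$ and $I=\{y:z_y>0\}$. If $I$ is non-empty, the hypothesis at the uniform distribution on $I$ gives

$$\frac1{|I|}\sum_{y\in I}(1-z_y)\ge1-\frac1{|I|}.$$

Hence $\sum_y(z_y)_+\le1$. Give label $y$ the probability $(z_y)_+$ and spread the remainder uniformly.

(b) The set $G$ of vectors that dominate some $(\ell(t,y))_y$ is convex and upward closed, and $\inf_{z\in G}\langle\mu,z\rangle=H(\mu)$. For $q\in\Delta_K$, the vector $z_y=a(1-q_y)+b$ satisfies

$$\langle\mu,z\rangle\ge aH_0(\mu)+b\ge H(\mu)\quad\text{for all }\mu\in\Delta_K.$$

By separation, $z$ lies in the closure of $G$. So some $t_q$ has $\ell(t_q,y)\le z_y+\varepsilon$ for all $y$.

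Given $h$, round $h(x)$ to a point $q(x)$ of a finite $\varepsilon$-net of $\Delta_K$, and set $g(x)=t_{q(x)}$. Then, everywhere,

$$\ell(g(x),y)\le a(1-h_y(x))+b+(a+1)\varepsilon.$$

Take worst-case expectations, let $\varepsilon\to0$, and take the infimum over $h$. ∎

**Lemma 3.** *There are $a\ge0$ and $b$ with $H_0\le aH+b\le H_0+D(\ell)$.*

**Proof.** The function $v\mapsto\max\{r:(r,v)\in\mathcal J-\mathcal J\}$ is concave and equals $D(\ell)$ at $0$. It is defined near $0$ because $H$ is not constant. Let $a$ be a supergradient at $0$. Then $r-av\le D(\ell)$ on $\mathcal J-\mathcal J$, so any two values of $H_0-aH$ differ by at most $D(\ell)$.

If $a<0$, concavity of $H$ shows that the value of $H_0-aH$ at the center of $\Delta_K$ exceeds its average over the vertices by at least $1-1/K$. Then $D(\ell)\ge1-1/K$, and we may replace $a$ by $0$. Now take $b=\max(H_0-aH)$. ∎

**Two constructions:** Every $(r,v)\in\mathcal J$ is a finite convex combination of points $(H_0(\mu),H(\mu))$. It is therefore the pair (Bayes error, Bayes risk) of a distribution with finitely many input points. We call this distribution a *block* of type $(r,v)$. Different blocks use disjoint input points.

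For a set $A$ of groups, let $[\alpha_-,\alpha_+]$ be the range of $w(A)$ over $W$. We often give all groups in $A$ one distribution $P_A$, and all other groups a distribution $P_B$. Then $P_w=\alpha P_A+(1-\alpha)P_B$ with $\alpha=w(A)$, and we treat $\Phi$ as a function of $\alpha$.

## B. Proof of Theorem 1

Write $D=D(\ell)$.

**(a)** Take $a,b$ from Lemma 3. Lemma 2(a) gives a decoder with $\mathcal R(\psi\circ g)\le a\mathcal R_\ell(g)+b$.

If $a>0$, apply Lemma 2(b) to $H\le(H_0+D-b)/a$. This gives $a\mathcal R^*_\ell+b\le\mathcal R^*+D$. If $a=0$, the same inequality holds because $b\le D$. Combining the two inequalities proves (a).

**(b)** Choose $A$ with $\alpha_+-\alpha_-=d(W)$. Replacing $A$ by its complement if necessary, assume $p(A)>\alpha_-$. Take blocks $B^+$ and $B^-$ of types $(r,v)$ and $(r-D,v)$. Put $\eta=2D/(1+2D)$, so that

$$(1-\eta)D=\eta/2. \tag{1}$$

For $\alpha\in[0,1]$, let $Q_\alpha$ be uniform on two new points $x_+$ and $x_-$. The label at $x_\pm$ is 1 with probability $\frac12(1\pm(\alpha-\alpha_-))$, and 2 otherwise. Note that $Q_\alpha$ is affine in $\alpha$. Define

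$$P_A=(1-\eta)B^++\eta Q_1,\qquad P_B=(1-\eta)B^-+\eta Q_0 .$$

Let $\mu_0=(\frac12,\frac12,0,\dots,0)$. Let $g_n$ be asymptotically optimal on both blocks, and let it take a common value at $x_\pm$ that is asymptotically optimal for $\mu_0$.

The label marginal of every $Q_\alpha$ is $\mu_0$. So every group loss of $g_n$ tends to $(1-\eta)v+\eta H(\mu_0)$. This equals $\Phi(\alpha_-)\le\mathcal R_\ell^*$, and hence $g_n$ is minimizing.

Let $h^\circ$ be Bayes optimal on the blocks, and let it predict 1 at $x_+$ and 2 at $x_-$. It is Bayes optimal for every $\alpha\in[\alpha_-,\alpha_+]$, with error

$$(1-\eta)(r-D+\alpha D)+\tfrac\eta2\big(1-(\alpha-\alpha_-)\big).$$

By (1), this does not depend on $\alpha$, so it equals $\mathcal R^*$.

Every $\psi\circ g_n$ acts identically at $x_+$ and $x_-$, so its error under $Q_{\alpha_+}$ is at least $1/2$. At $\alpha_+$, its total error therefore exceeds $\mathcal R^*$ by at least

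$$\frac{\eta\,d(W)}2=\frac{D\,d(W)}{1+2D}\ge\frac{D\,d(W)}3.$$

Finally, $\alpha_-<p(A)<1$. So every Bayes classifier of $P_p$ is optimal on both blocks and, if $\eta>0$, agrees with $h^\circ$ at $x_\pm$. As the instance is finite, calibrated RM attains $\mathcal R^*$ in the limit.

The last assertion of the theorem follows from (a), (b) and $d(W)>0$. ∎

## C. Proof of Theorem 2

**Upper bound:** Separation in the plane gives, for $r\ge0$ and $v\ge\min H$,

$$U(r)=\inf\{ar+b:a\ge0,\ H\le aH_0+b\},\qquad V(v)=\inf\{av+b:a\ge0,\ H_0\le aH+b\}.$$

Lemma 2 then yields $\mathcal R^*_\ell\le U(\mathcal R^*)$ and $\inf_\psi\mathcal R(\psi\circ g)\le V(\mathcal R_\ell(g))$. Since $V$ is non-decreasing, the bound follows.

**Lower bound:** Take a block $B_1$ of type $(r_1,v_1)$ with $r_1\le r$ and $v_1=U(r)$. Take a block $B_2$ of type $(r_2,v_2)$ with $v_2\le v_1+e$ and $r_2=V(v_1+e)$.

Draw $(x,y)$ from $B_2$, and draw a second label $y'$ independently from $B_2(\cdot\mid x)$. Let $Q$ be the law of the example with input $(x,y)$ and label $y$. Let $Q'$ be the law of the example with input $(x,y')$ and label $y$. Set

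$$P_1=(1-\varepsilon)B_1+\varepsilon Q',\qquad P_s=Q\quad(s\ge2).$$

Consider the classifier that is Bayes optimal on $B_1$ and otherwise predicts the second coordinate of its input. Its error is at most $r+\varepsilon$ on $P_1$ and is zero on the other groups. Thus $\mathcal R^*\le r+\varepsilon$.

Let $g_n$ ignore the second coordinate and be asymptotically optimal for $B_1$ and $B_2$. Its group losses tend to $c_1=(1-\varepsilon)v_1+\varepsilon v_2$ on $P_1$, and to $v_2$ on the other groups.

The second coordinate is uninformative under $Q'$, so $c_1=\Phi(e_1)\le\mathcal R^*_\ell$. The limiting surrogate excess is therefore at most $(v_2-c_1)_+\le e$. Every $\psi\circ g_n$ also ignores the second coordinate, so its error on $Q$ is at least $r_2$.

If $(r,v)$ and $(r+D(\ell),v)$ both lie in $\mathcal J$, then $V(U(r))\ge r+D(\ell)$. Together with Theorem 1(a), this proves the last assertion and shows that $D(\ell)=\max_r\big(V(U(r))-r\big)$. ∎

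**Values in the table:** For a binary margin loss with $H(e_1)=0$, the set $\mathcal J$ is the region between the graph of $r\mapsto H(r,1-r)$ on $[0,1/2]$ and its chord. Hence

$$V(U(r))=\frac{H(r,1-r)}{2H(\frac12,\frac12)}.$$

The hinge, logistic and exponential losses have $H(r,1-r)$ equal to $2r$, $\mathrm{Ent}(r)$ and $2\sqrt{r(1-r)}$, respectively.

For the squared loss, $H(\mu)=1-\|\mu\|^2\ge H_0(\mu)$, with equality at the vertices and the center. So $V(v)=v$ on $[0,1-1/K]$. Among distributions with Bayes error $r$, the Bayes risk is largest at $\mu^{(r)}=(1-r,\frac r{K-1},\dots,\frac r{K-1})$, which gives $U(r)=2r-\frac K{K-1}r^2$.

For cross-entropy, $H(\mu^{(r)})\ge r\log(K-1)$. The uniform distribution on $j$ labels has Bayes risk $\log j$ and Bayes error $1-1/j$. Thus $V(U(r))\ge1-1/\lfloor(K-1)^r\rfloor$.

Maximizing $V(U(r))-r$ gives the last column.

## D. Proof of Theorem 3

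If $D(\ell)=0$, the decoder of Theorem 1(a) is consistent. It is also calibrated, as one sees by taking a single test distribution.

For the converse, let $(\ell,\psi)$ be calibrated and consistent on the stated instances. Give all groups with the same label the same distribution. The induced set of class priors has non-empty interior, so we may assume that $S=K$ and that the groups are the classes.

Let $\mathcal X$ be the interior of $\Delta_K$, with Lebesgue measure. Let $k(x)=\arg\max_yx_y$, which is unique almost everywhere. Define

$$M(x)=\big(x_{k(x)}e_{k(x)},\ x-x_{k(x)}e_{k(x)}\big)\in\mathbb R^{2K}.$$

**Step 1: Instances with equal class errors.** Fix $\pi$ in the interior of $W$, and $\varepsilon>0$ with $(1-\varepsilon)\pi_y>\varepsilon$ for all $y$. We claim that some bounded function $m$, bounded below by a positive constant, satisfies

$$\int M(x)m(x)\,dx=\big((1-\varepsilon)\pi,\ \varepsilon\pi\big). \tag{2}$$

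The vectors $\int M\varphi$, with $\varphi\ge0$ bounded, form a convex cone $C$. Its closure contains $(e_k,0)$ and $(e_k,e_j)$ for $j\ne k$. Hence it contains every $(u,z)$ with $z\ge0$ and $\min_ku_k\ge\sum_jz_j$.

The right side of (2) is interior to this set, and therefore interior to $C$. It stays in $C$ after we subtract $\lambda\int M$ for a small $\lambda>0$. This gives a solution of the form $m=\lambda+\varphi$.

**Step 2: The surrogate must select $\pi$.** Take any bounded $m>0$ satisfying (2). Let class $y$ have the input density $x_ym(x)/\pi_y$, which integrates to 1 by (2).

Under a prior $w$, the input marginal is equivalent to Lebesgue measure. The Bayes label is $k_w(x)=\arg\max_yw_yx_y/\pi_y$, which is unique almost everywhere. By (2), $k_\pi=k$ has error $\varepsilon$ on every class. So $\mathcal R^*=\varepsilon$, which is the Bayes error at $\pi$.

Let $g_n$ be minimizing, and let $w^*$ maximize $\Phi$ on $W$. By consistency, $\psi\circ g_n$ converges in measure to the point mass at $k_\pi$. By Lemma 1, it converges in measure to the point mass at $k_{w^*}$. Hence $k_{w^*}=k_\pi$ almost everywhere.

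This forces $w^*=\pi$. Otherwise $w^*_i/\pi_i<w^*_j/\pi_j$ for some $i,j$, and the two rules differ on the points near the center of $\Delta_K$ where $x_i$ is largest.

Extend $H$ homogeneously to $\mathbb R_+^K$, and write $\odot$ for the coordinatewise product. Then

$$\Phi(w)=\int H\big(x\odot(w/\pi)\big)\,m(x)\,dx .$$

The function $H$ is differentiable at almost every $x$. Since $\ell\ge0$, it satisfies $|H(x\odot z)-H(x)|\le\|z-\mathbf 1\|_\infty H(x)$ for $z\ge0$. So we may differentiate under the integral sign. With $F(x)=x\odot\nabla H(x)$, we obtain

$$\partial_y\Phi(\pi)=\frac1{\pi_y}\int F_y(x)m(x)\,dx.$$

Because $\pi$ is an interior maximizer, these derivatives are equal. That is,

$$\int F(x)m(x)\,dx\in\mathbb R\pi. \tag{3}$$

**Step 3: The shape of $H$.** Let $\varphi$ be bounded with $\int M\varphi=0$. Apply (3) to the function $m$ of Step 1 and to $m+\lambda\varphi$ for small $\lambda$. This gives $\int F\varphi\in\mathbb R\pi$.

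The same holds for a second interior prior, so $\int F\varphi=0$. Euler's identity $\sum_yF_y=H$ now yields $\int H\varphi=0$.

Take $\varphi$ to be the residual of $H$ after $L^2$ projection onto the coordinates of $M$. It is bounded, and $\int\varphi^2=\int H\varphi=0$. So $H$ is almost everywhere a linear combination of the coordinates of $M$. By continuity, there are $\beta\in\mathbb R^K$ and numbers $a_k$ such that

$$H(x)=\langle\beta,x\rangle-a_kx_k\quad\text{whenever }x_k=\max_yx_y.$$

At the center of $\Delta_K$, this shows that all $a_k$ equal one number $a$. Thus $H(x)=aH_0(x)+\langle b,x\rangle$ for some $b\in\mathbb R^K$.

For the instance of Step 2, we then have $\partial_y\Phi(\pi)=a\varepsilon+b_y$. These numbers are equal, so $b$ is a constant vector, and $D(\ell)=0$. ∎

## E. Proof of Theorem 4

The upper bounds follow from Lemma 1 and the bounds $\rho(w^*)$ and $\tau(w^*)$.

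For the lower bounds, take a set $A$ and numbers $\alpha_-<\alpha_0<\alpha_1<\alpha_+$. Put $\theta=\alpha_1/(1-\alpha_1)$. Choose $m\in(0,1)$ with $m\theta<1$, and $\mu\in\Delta_K$. Define:

- $P_A$ has mass $m$ on $(x_1,1)$ and the rest on $(x_0,1)$.
- $P_B$ has mass $m\theta$ on $(x_1,2)$ and the rest on a point $x_2$ whose label has law $\mu$.

Under $\alpha_0$, label 1 has posterior $q=\alpha_0/(\alpha_0+(1-\alpha_0)\theta)$ at $x_1$. The posterior under $\alpha_0$, which is a limit of softmax outputs, has group losses

$$c_A=m\log\frac1q,\qquad c_B=m\theta\log\frac1{1-q}+(1-m\theta)H(\mu).$$

Put $\nu=(1-m\theta)H_0(\mu)$, and suppose that

$$c_A<c_B\quad\text{and}\quad\nu\le m. \tag{4}$$

We have $\Phi(\alpha)\le\alpha c_A+(1-\alpha)c_B$, with equality at $\alpha_0$. So every maximizer of $\Phi$ satisfies $\alpha\le\alpha_0<\alpha_1$. At such a prior, $x_1$ has positive mass and its only Bayes label is 2. By Lemma 1, every minimizing sequence eventually predicts 2 at $x_1$, and

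$$\liminf_n\mathcal R(\psi\circ g_n)\ge\alpha_+m+(1-\alpha_+)\nu. \tag{5}$$

Now predict 2 at $x_1$ with probability $z$ and 1 otherwise, and predict optimally elsewhere. The group errors are $mz$ and $m\theta(1-z)+\nu$. Since $\nu\le m$, some $z\in[0,1]$ makes them equal, which gives

$$\mathcal R^*\le\alpha_1m+(1-\alpha_1)\nu. \tag{6}$$

Splitting $x_1$ into two points would make this competitor deterministic.

**(a)** Choose $A$ with $\alpha_+-\alpha_-=d(W)$. The least weights of $A$ and of its complement sum to less than 1, so we may assume $\alpha_-<\alpha_1<1/2$.

Let $\mu=\mu^{(\varepsilon_K)}$ as in Appendix C, so that $H(\mu)=\log2$ and $H_0(\mu)=\varepsilon_K$. Let $m\in(1/2,1)$. As $\alpha_0\uparrow\alpha_1$, we have $q\to1/2$, $c_A\to m\log2$ and $c_B\to\log2$. So (4) holds for $\alpha_0$ near $\alpha_1$.

By (5) and (6), the gap is at least $(\alpha_+-\alpha_1)(m-\varepsilon_K)$. Let $m\uparrow1$ and $\alpha_1\downarrow\alpha_-$.

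For the numerical example, take $K=10$, $W=\Delta_2$, $m>0.99$ and $\alpha_1$ small. RM at the uniform prior predicts 1 at $x_1$, so its worst-group error is at most $\theta+\varepsilon_{10}<0.14$. By (5), that of structural ARM is at least $m$.

**(b)** Choose a single group $A=\{s\}$ with $\alpha_+/\alpha_-=\max_{u\in W}\tau(u)$. Fix $\zeta\in(0,1)$, and put $\varepsilon=\zeta m$ and $\mu=(1-\varepsilon,\varepsilon,0,\dots,0)$.

As $m\to0$, the quotient $c_A/m$ stays constant while $c_B/m\to\infty$. So (4) holds for small $m$. By (5) and (6), the ratio is at least $\alpha_+/(\alpha_1+\zeta)$. Let $\zeta\downarrow0$ and $\alpha_1\downarrow\alpha_-$.

For binary class prior change, name the classes so that $A$ is class 1. Let class 1 have mass $m$ on $x_1$ and $1-m$ on $x_2$. Let class 2 have mass $m\theta$ on $x_1$, mass $\varepsilon=\zeta m$ on $x_2$, and the rest on $x_0$. Now

$$c_A\le m\log\frac1q+\frac{(1-\alpha_0)\varepsilon}{\alpha_0},\qquad c_B\ge\varepsilon\log\frac{\alpha_0(1-m)}{(1-\alpha_0)\varepsilon}.$$

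Again $c_A<c_B$ for small $m$, so the limiting risk is at least $\alpha_+m$. Predicting 1 at $x_2$ and 2 at $x_0$ gives (6) with $\nu=\varepsilon$, and the same ratio follows. ∎

## F. Proof of Theorem 5

**(a)** Take $A$, $B^\pm$ and $\eta$ as in Appendix B, and let $\bar\alpha=(\alpha_-+\alpha_+)/2$. Let $Q_\alpha$ now be supported on one new point $x_0$, whose label is 1 with probability $\frac12(1+\alpha-\bar\alpha)$ and 2 otherwise. The first instance is

$$P_A=(1-\eta)B^++\eta Q_1,\qquad P_B=(1-\eta)B^-+\eta Q_0.$$

The second instance exchanges $B^+$ and $B^-$.

The blocks have the same Bayes risk, so the two instances have the same loss profile. They also have the same masses at $x_0$. A loss-based learner therefore outputs the same $z=h(x_0)\in\Delta_K$ in both.

In the first instance, predict optimally on the blocks and predict 1 at $x_0$. This is Bayes optimal at $\alpha_+$, and by (1) its error does not depend on $\alpha$. So $\mathcal R^*$ is the Bayes error at $\alpha_+$, and the learner's excess is at least $(1-z_1)\,\eta\,d(W)/2$.

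In the second instance, the same argument with label 2 and $\alpha_-$ gives an excess of at least $(1-z_2)\,\eta\,d(W)/2$. Since $z_1+z_2\le1$, one of the two is at least $\eta\,d(W)/4\ge D(\ell)\,d(W)/6$.

**Hiding conflicts from the profile:** For (b) and (c), fix $\zeta>0$, let $m$ be small, and put $\varepsilon=\zeta m$. Every group distribution has three parts:

- mass $1/2$ on a common point with label law $(1-\varepsilon,\varepsilon,0,\dots,0)$;
- mass $O(m)$ on some *conflict points*, which carry only labels 1 and 2, each with mass at least $\zeta m$;
- the remaining mass on a common point with label 1.

At each conflict point, both posteriors are bounded away from zero, uniformly in $w$ and $m$. So every entry of the profile is $\frac12\mathrm{Ent}(\varepsilon)+O(m)$.

Since $\mathrm{Ent}(\zeta m)/m\to\infty$, for small $m$ the constant $\frac12\mathrm{Ent}(\varepsilon)$ is a valid report of every entry, in all the instances below. We give the learner this report. The conflicts then pile errors onto one group, as in the bad cases for min-work scheduling (Nisan & Ronen, 2001).

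**(b)** Let $\bar w_s=\max_{w\in W}w_s$, and fix $0<\kappa<\min_{u\in W}\tau(u)$. No point of $W$ dominates $\bar w/\kappa$. Separating $\bar w/\kappa$ from $W-\mathbb R_+^S$ gives a vector $r\ge0$ with

$$\max_{w\in W}\langle w,r\rangle=1,\qquad\langle\bar w,r\rangle>\kappa .$$

Instance $s$ has one conflict point. There, each group $j$ has mass $m(r_j+2\zeta)$ on label 2 and mass $m\zeta$ on label 1. Group $s$ has an additional mass $m\kappa/\bar w_s$ on label 1.

Let the rule return $u$, and choose $s$ to minimize $u_s/\bar w_s$. Then

$$\langle u,r\rangle\ge\frac{u_s}{\bar w_s}\langle\bar w,r\rangle\ge\frac{\kappa u_s}{\bar w_s}.$$

So in instance $s$, label 2 is the only Bayes label of $P_u$ at the conflict point. The rule's risk is then at least $\bar w_s\cdot m\kappa/\bar w_s=m\kappa$.

Predicting 1 everywhere has risk at most $m(1+3\zeta)$. Letting $\zeta\downarrow0$ and $\kappa\uparrow\min_W\tau$ proves the lower bound. The constant rule that returns a minimizer of $\tau$ attains it.

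**(c)** For $W=\Delta_S$, we have $\tau(u)=1/\min_su_s$, whose minimum is $S$.

For $i<j$, define a conflict point $x_{ij}$ at which every group has mass $\zeta m$ on each of labels 1 and 2. Group $i$ has an additional mass $m$ on label 1, and group $j$ has an additional mass $m$ on label 2. Instance $s$ contains the $S-1$ conflict points that involve $s$.

The learner's output at $x_{ij}$ is the same in instances $i$ and $j$. Its probabilities of missing the label of $i$ and of missing the label of $j$ sum to at least 1. Summing over all pairs, there is an $s$ such that group $s$ has error at least $m(S-1)/2$ in instance $s$.

In that instance, at each conflict point, predict the label of $s$ with probability $1-1/S$ and the other group's label otherwise. Predict 1 elsewhere. Every group then has error at most $m(S-1)/S+S\zeta m$. Letting $\zeta\downarrow0$ gives the ratio $S/2$. ∎
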